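# A quasi-polynomial barrier for screening procedures in heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far weighted thresholding can be improved by exploiting a known noise covariance. We give an explicit Gaussian linear model with orthogonal design in which, on an $\ell_1$ ball and up to logarithms, thresholding has risk $n^{-1/2}$ while the minimax risk is $n^{-2/3}$. In this model, take any procedure that screens with $N$ fixed linear statistics, retains on average at most $n/10$ dimensions under pure noise, and estimates within the retained space. If $\log N=o(\log^2 n)$, its risk is at least $n^{-1/2-o(1)}$. The same bound holds for estimators that vanish on a symmetric set which contains typical noise with a margin and is described by a linear or second-order cone program of that size. It also holds for conservatively thresholded polynomial statistics of degree $o(\log n)$. The condition on $N$ is sharp, since $\exp(O(\log^2 n))$ linear statistics give risk $O(n^{-1/2-c})$. The lower bounds need no complexity assumption, but they do not cover all polynomial-time estimators.

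*Keywords:* High-dimensional linear models; Heteroscedastic; Screening; Preconditioning; Lower bounds

## 1. Introduction

We work in the Gaussian linear model

$$Z=\Psi\alpha+\eta,\qquad \eta\sim N(0,\Gamma),$$

where $Z\in\mathbb R^n$ is observed, the $n\times p$ design $\Psi$ and the covariance $\Gamma$ are known, and the unknown vector $\alpha$ is exactly or approximately sparse.

Whitening the noise can damage a well conditioned design. Giuliani (2016) therefore leaves the design alone and lets $\Gamma$ enter through one weight per covariate. His Orthogonal One Step Greedy (OOSG) procedure follows Mougeot et al. (2012) and Fan and Lv (2008): it selects leaders by componentwise regression, regresses on them, and thresholds. He obtains rates on weighted $\ell_q$ balls. How much is lost by using so little of $\Gamma$? Could partial whitening, another preconditioner (Jia and Rohe, 2015) or a longer list of screening statistics recover the loss?

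Several special cases are understood. Johnstone and Silverman (1997) showed that variance-adapted thresholding is nearly optimal under nondegeneracy conditions on $\Gamma$, and Kotekal and Gao (2023) found the minimax rate for equicorrelated noise. For white noise and any design, Zhang (2013) gave a polynomial-time estimator that is nearly minimax for prediction on $\ell_1$ balls. Juditsky and Nemirovski (2020) built estimators from finitely many linear statistics and proved their near-optimality on spectratopes.

On the negative side, Zhang et al. (2014) proved a lower bound for polynomial-time estimators with sparse output, assuming $\mathrm{NP}\not\subset\mathrm{P/poly}$. Zhang et al. (2017) treated separable penalties. Closest to our question, Kelner et al. (2021, 2022) constructed random designs on which the Lasso needs many samples to recover exactly sparse vectors, whatever linear transformation is used in the penalty.

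We give one explicit model that answers both questions. On an $\ell_1$ ball, weighted thresholding misses the minimax rate by a factor $n^{1/6}$, up to logarithms. Yet no screening procedure of polynomial size, calibrated as in Definition 1, recovers any fixed power of $n$ from this loss. We extend the bound to convex programs with auxiliary variables and to polynomial statistics, under the calibrations of Definitions 2 and 3. In all three classes the size needed for a polynomial gain is $n^{\Theta(\log n)}$. We know of no earlier polynomial gap on a convex $\ell_1$ ball for procedures of this generality.

The example rests on the extremal vectors of the discrete uncertainty principle (Donoho and Stark, 1989); see Oymak and Hassibi (2012) for the noiseless recovery of vectors sparse in two bases. For the Walsh–Hadamard transform there are $n^{\Theta(\log n)}$ such vectors. They are few enough to be easy to estimate, but too many for a short list of statistics to notice them all.

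Sections 2 and 3 present the model and the procedures. The rates are stated in Section 4, discussed in Section 5 and proved in Section 6.

## 2. The model

We write $\|h\|_\Gamma=(h^\top\Gamma h)^{1/2}$, and $\Pi_F$ for the orthogonal projection on a subspace $F$. The variable $\zeta$ is standard normal. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Design and noise

Let $m=4^L$ with $L\ge1$, and $n=p=2m$. Index $\mathbb R^m$ by $\mathbb G=\mathbb F_2^{2L}$. The Walsh–Hadamard matrix $U_{vy}=m^{-1/2}(-1)^{v\cdot y}$ is symmetric and orthogonal. We take

$$\Psi=\sqrt n\,I_n,\qquad \Gamma=\begin{pmatrix}I_m&\varrho U\\ \varrho U&I_m\end{pmatrix},\qquad \varrho=1-\frac1n. \tag{1}$$

The design has coherence zero, and all its columns have the same $\Gamma$-norm, so weighted and unweighted balls coincide. All noise correlations are at most $\sqrt{2/n}$ in absolute value, and so is the coherence of the whitened design.

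The matrix $\Gamma$ acts as multiplication by $1+\varrho$ on

$$V=\{(f,Uf):f\in\mathbb R^m\}$$

and by $1/n$ on $V^\perp$. After a rotation of the observations, (1) is thus an orthogonal design with independent errors of two different variances.

### 2.2. Sparsity classes

Throughout, $0\le q\le1$ and $2\sqrt n\le s\le n$. With the convention $0^0=0$, set

$$B_q(s)=\Big\{\alpha:\sum_j|\sqrt n\,\alpha_j|^q\le s\Big\},\qquad 
\mathcal R(\hat\alpha)=\sup_{\alpha\in B_q(s)}\frac1n\,\mathbb E\|\Psi(\hat\alpha-\alpha)\|_2^2 .$$

Thus $B_0(s)$ is the set of $s$-sparse vectors, and $B_1(2\sqrt n)$ is the $\ell_1$ ball of radius 2. We often use $\theta=\sqrt n\,\alpha$ and $\Theta=\sqrt n\,B_q(s)$, so that $Z=\theta+\eta$.

In model (1), the OOSG procedure either keeps or kills each coordinate of $Z$. Any such rule has risk at least $cs/n$. Indeed, if $\theta$ has $\lfloor s\rfloor$ coordinates equal to 1, each contributes at least $\mathbb E\min(1,\zeta^2)$ to the squared error on $\theta$. Conversely, hard thresholding has risk at most $C(s/n)\log n$ by the oracle inequality of Donoho and Johnstone (1994), which involves only the marginal laws of the noise. The rate to beat is therefore $s/n$.

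## 3. The procedures

All the objects in the following definitions may depend arbitrarily on $\Psi,\Gamma,q,s$, but not on $Z$.

### 3.1. Linear screening

**Definition 1.** An estimator is a *screening procedure of size $N$* if there are nonzero vectors $h_i\in\mathbb R^n$, thresholds $t_i\ge0$ and subspaces $F_i\subset\mathbb R^p$, $i\le N$, such that

$$\hat\alpha\in\sum_{i\in\mathcal L}F_i,\qquad \mathcal L=\{i:|\langle h_i,Z\rangle|>t_i\|h_i\|_\Gamma\},$$

and

$$\sum_{i=1}^N\dim(F_i)\,\mathbb P(|\zeta|>t_i)\le \frac n{10}. \tag{2}$$

An empty sum of subspaces is $\{0\}$. Nothing is assumed about how $\hat\alpha$ is chosen in the retained space. Two cases are of particular interest.

- **One-step procedures.** Take one statistic per covariate, $F_j=\mathbb Re_j$ and $t_j\ge1.65$. This covers OOSG after any preconditioning of $Z$ and $\Psi$, with any later pruning and refitting.
- **Iterative and penalized procedures.** Take $F_i=\mathbb R^p$ and $t_i\ge\sqrt{2\log(20N)}$. The only requirement is then that $\hat\alpha=0$ when there is no leader. This covers matching pursuit, the Lasso and the Dantzig selector, with any preconditioner and any dictionary of $N$ atoms, when their stopping or tuning levels are at least these thresholds.

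### 3.2. Convex programs

A set $K$ has a *description of size $(N,w)$* if

$$K=\pi\big(\{y\in\mathcal Y:\Phi_i(y)\in C_i,\ i=1,\dots,N\}\big).$$

Here $\mathcal Y$ is an affine space of any finite dimension, $\pi$ and the $\Phi_i$ are affine maps, and the $C_i\subset\mathbb R^w$ are arbitrary convex sets. Linear programs have $w=1$. Second-order cone and exponential cone programs can be written with $w=3$.

**Definition 2.** An estimator has a *convex null region of size $(N,w)$ and margin $\varepsilon\in(0,1]$* if it vanishes whenever $Z\in(1+\varepsilon)K$, where $K=-K$ has a description of size $(N,w)$ and $\mathbb P(\eta\in K)\ge1/2$.

For example, let $\hat\alpha$ minimize $\frac12\|W(Z-\Psi a)\|_2^2+\lambda\,\mathrm{pen}(a)$. Here $W$ is any matrix, and pen is a norm whose dual ball has a description of size $(N,w)$. Definition 2 applies if $\lambda>0$ is at least $1+\varepsilon$ times the median dual norm of $\Psi^\top W^\top W\eta$. This includes the generalized Lasso, SLOPE and group penalties, whose null regions can have exponentially or infinitely many faces.

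### 3.3. Polynomial screening

**Definition 3.** An estimator *screens with $N$ polynomials of degree $d$* if there are polynomials $f_1,\dots,f_N$ of degree at most $d$, with $\mathbb Ef_i(\eta)^2=1$, such that $\hat\alpha=0$ whenever

$$\max_i|f_i(Z)|\le3\,(\log_2 4N)^{d/2}.$$

This is the level given by hypercontractivity and a union bound under pure noise.

### 3.4. An estimator in all three classes

Our upper bounds use a version of the polyhedral estimate of Juditsky and Nemirovski (2020). Given a finite set $\mathcal N$ of unit vectors of $\mathbb R^m$, let

$$\mathcal H=\{(u,0):u\in\mathcal N\}\cup\{\sqrt m\,(e_v,-Ue_v):v\in\mathbb G\}.$$

Every $h\in\mathcal H$ has $\|h\|_\Gamma=1$. Put $N=|\mathcal H|$, $T=4\sqrt{\log 4N}$ and $\|z\|_{\mathcal H}=\max_{h\in\mathcal H}|\langle h,z\rangle|$.

If $\|Z\|_{\mathcal H}\le T$, set $\hat\theta=0$. Otherwise choose $\hat\theta\in\Theta$ measurably so that it minimizes $\|Z-\hat\theta\|_{\mathcal H}$ to within 1. Let $\hat\alpha_{\mathcal N}=\hat\theta/\sqrt n$. By Gaussian tail bounds, this estimator satisfies Definition 1, Definition 2 with $w=\varepsilon=1$, and Definition 3 with $d=1$.

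## 4. Rates of convergence

All results in this section concern model (1), with $0\le q\le1$ and $2\sqrt n\le s\le n$. The first measures how much the covariance can help.

**Theorem 1.** *We have*

$$c\Big(\frac sn\Big)^{\frac4{2+q}}\le\inf_{\hat\alpha}\mathcal R(\hat\alpha)\le C\Big(\frac sn\Big)^{\frac4{2+q}}\log^2n .$$

*The upper bound is attained by an estimator $\hat\alpha_{\mathcal N}$ with $\log N\le Cn(s/n)^{4/(2+q)}\log^2n$.*

Procedures of moderate size obtain almost none of this gain.

**Theorem 2.** *Every screening procedure of size $N$ satisfies*

$$\mathcal R(\hat\alpha)\ge\frac sn\,e^{-C\sqrt{\log(nN)}}.$$

**Theorem 3.** *Every estimator with a convex null region of size $(N,w)$ and margin $\varepsilon$ satisfies*

$$\mathcal R(\hat\alpha)\ge\frac{\varepsilon^2}w\,\frac sn\,e^{-C\sqrt{\log(nNw)}}.$$

**Theorem 4.** *Let $1\le d\le\log n$. Every estimator that screens with $N$ polynomials of degree $d$ satisfies*

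$$\mathcal R(\hat\alpha)\ge n^{-1/2}\,e^{-C\sqrt{d\log n+\log N}}.$$

At $s=2\sqrt n$, these bounds identify the right order of $\log N$.

**Theorem 5.** *Let $s=2\sqrt n$. There is an estimator $\hat\alpha_{\mathcal N}$ with $\log N\le C\log^2n$ and $\mathcal R(\hat\alpha_{\mathcal N})\le Cn^{-1/2-c}$.*

## 5. Discussion

Take $s=2\sqrt n$, with $w$ and $1/\varepsilon$ at most $n^{o(1)}$ and $d=o(\log n)$. The following table holds for each of the three classes, with logarithmic factors omitted.

| Procedure | Risk for $q=1$ | Risk for $q=0$ |
|---|---|---|
| Weighted thresholding | $n^{-1/2}$ | $n^{-1/2}$ |
| Any member with $\log N=o(\log^2n)$ | at least $n^{-1/2-o(1)}$ | at least $n^{-1/2-o(1)}$ |
| Best member with $\log N\le C\log^2n$ | at most $n^{-1/2-c}$ | $n^{-1}$ |
| Minimax | $n^{-2/3}$ | $n^{-1}$ |

The thresholding rate is thus polynomially suboptimal, but its exponent cannot be improved by any procedure of polynomial size in these classes.

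Theorems 2–4 concern these classes only. They leave open what general polynomial-time algorithms, or semidefinite programs with large blocks, can achieve in model (1). We also do not know whether the margin in Theorem 3 can be removed when $s=2\sqrt n$. Finally, the upper bounds count statistics and make no claim about running time.

## 6. Proofs

We use three elementary facts about $\hat\alpha_{\mathcal N}$. Write its error as $x=\hat\theta-\theta=(a,b)$ with $a,b\in\mathbb R^m$. In both cases of its definition,

$$\|x\|_{\mathcal H}\le2\|\eta\|_{\mathcal H}+T,\qquad\text{so}\qquad \mathbb E\|x\|_{\mathcal H}^k\le C_k(\log 4N)^{k/2}\quad(k\ge1), \tag{3}$$

where $C_k$ depends only on $k$. By the choice of $\mathcal H$,

$$\|a-Ub\|_2\le\|x\|_{\mathcal H},\qquad \max_{u\in\mathcal N}|\langle u,a\rangle|\le\|x\|_{\mathcal H}. \tag{4}$$

Since $\sum_j|x_j|^q\le2s$, Hölder's inequality gives

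$$\|x\|_1^{2-q}\le2s\,\|x\|_2^{2-2q}. \tag{5}$$

### 6.1. Proof of Theorem 1

Define $r>0$ by $r^2=n(s/n)^{4/(2+q)}$. Then $2\le r\le\sqrt n$ and

$$s=r^q\,(r\sqrt n)^{1-q/2}. \tag{6}$$

*Upper bound.* We use Maurey's sampling argument, as in Rudelson and Vershynin (2008). Let $k=\lceil1024\,r^2\log2n\rceil$ and $\tau=\sqrt{2\log(4m)/(km)}$, so that $\tau\le1/(16r\sqrt n)$.

Consider the at most $(2m)^k$ averages of $k$ signed columns of $U$. Soft-threshold each of them at level $\tau$, discard the zero vectors, and normalize the others. This defines $\mathcal N$, and $\log N\le Cr^2\log^2n$.

If $\|b\|_1=1$, then $Ub$ is the mean of a random signed column of $U$, whose entries are $\pm m^{-1/2}$. By Hoeffding's inequality and a union bound, one of the averages $y$ satisfies $\|y-Ub\|_\infty\le\tau$. Its soft-thresholded version $y'$ has $\|y'-Ub\|_\infty\le2\tau$. Also $|y'_v|\le|(Ub)_v|$ for all $v$, so $\|y'\|_2\le\|b\|_2$. By homogeneity, for all $a$ and $b$,

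$$\langle a,Ub\rangle\le\|b\|_2\max_{u\in\mathcal N}|\langle u,a\rangle|+2\tau\|a\|_1\|b\|_1 .$$

Apply this to the error $x$, with $\nu=\|x\|_{\mathcal H}$. By (4),

$$\|x\|_2^2=\|a-Ub\|_2^2+2\langle a,Ub\rangle\le\nu^2+2\nu\|x\|_2+\tau\|x\|_1^2,$$

and hence $\|x\|_2^2\le6\nu^2+2\tau\|x\|_1^2$.

If $\|x\|_2\ge r$, then (5) and (6) give $\|x\|_1^2\le4r\sqrt n\,\|x\|_2^2$, so that $2\tau\|x\|_1^2\le\frac12\|x\|_2^2$. In every case, therefore, $\|x\|_2^2\le r^2+12\nu^2$. By (3), $\mathbb E\|x\|_2^2\le Cr^2\log^2n$.

*Lower bound.* Let $t=2^i$ be the largest power of two not exceeding $r/\sqrt2$. Then $0\le i\le L$. Take subspaces $A_0\subset A_1\subset\mathbb G$ of dimensions $L-i$ and $L+i$.

The functions $f$ supported on $A_1$ and constant on cosets of $A_0$ form a space of dimension $t^2$, and their transforms $Uf$ are supported on $A_0^\perp$. The vectors $(f,Uf)$ thus form a $t^2$-dimensional subspace of $V$ whose elements have at most $2t\sqrt m\le r\sqrt n$ nonzero entries. By Hölder's inequality and (6), those of Euclidean norm at most $r$ belong to $\Theta$.

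Let $(\phi_l)$ be an orthonormal basis of this subspace, and draw $\theta=\sum_l\epsilon_l\phi_l$ with independent uniform signs. Then $\|\theta\|_2=t\le r$. The statistics $\langle\phi_l,Z\rangle$ are sufficient, and they equal $\epsilon_l$ plus independent $N(0,1+\varrho)$ errors. The Bayes risk for $\theta$ is therefore at least $ct^2\ge cr^2/8$. ∎

### 6.2. Signals hidden from a given list of statistics

The next lemma uses the pairwise correlation argument from statistical query lower bounds (Szörényi, 2009).

**Lemma 1.** *Let $A$ be a uniformly random $L$-dimensional subspace of $\mathbb G$. For integers $j,k\ge1$ and any $u\in(\mathbb R^m)^{\otimes k}$ with $\|u\|_2\le1$,*

$$\mathbb P\big(|\langle u,\mathbf 1_A^{\otimes k}\rangle|>2^{jk/2}\big)\le4m^{k/2}2^{-j^2}.$$

*Proof.* Let $A'$ be an independent copy of $A$. The space $A$ has at most $4\cdot2^{j(L-j)}$ subspaces of dimension $j$, and each lies in $A'$ with probability at most $2^{-jL}$. Hence

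$$\mathbb P\big(\dim(A\cap A')\ge j\mid A\big)\le4\cdot2^{-j^2}.$$

Let $\beta$ be the probability in the statement. Let $\sigma(A)$ be the sign of $\langle u,\mathbf 1_A^{\otimes k}\rangle$ on that event, and 0 elsewhere. By the Cauchy–Schwarz inequality,

$$2^{jk}\beta^2\le\big\|\mathbb E\,\sigma(A)\mathbf 1_A^{\otimes k}\big\|_2^2
=\mathbb E\,\sigma(A)\sigma(A')|A\cap A'|^k
\le2^{(j-1)k}\beta^2+4m^{k/2}2^{-j^2}\beta .$$

Since $2^{jk}-2^{(j-1)k}\ge1$, the claim follows. ∎

**Proposition 1.** *For any $h_1,\dots,h_M\in\mathbb R^n$, there are $s'\in(s/2,s]$, a number $1\le\Lambda\le e^{C\sqrt{\log(nM)}}$ and a random vector $\vartheta$ such that:*

1. *almost surely, $\|\vartheta\|_2^2=s'$ and $\lambda\vartheta\in\Theta$ for all $\lambda\in[0,1]$;*
2. *$\mathbb E\,\vartheta\vartheta^\top=(s'/m)\,\Pi_V$;*
3. *with probability at least $7/8$, $|\langle h_i,\vartheta\rangle|\le\Lambda\|h_i\|_\Gamma$ for all $i$.*

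*Proof.* For an $L$-dimensional subspace $A$ and $v_0,y_0\in\mathbb G$, let $f(v)=(-1)^{y_0\cdot v}\mathbf 1\{v\in v_0+A\}$. Then

$$(Uf)(y)=(-1)^{(y+y_0)\cdot v_0}\,\mathbf 1\{y\in y_0+A^\perp\}.$$

So $(f,Uf)$ has exactly $2\sqrt m$ nonzero entries, all equal to $\pm1$. Letting $v_0$ and $y_0$ run over coset representatives of $A$ and $A^\perp$ gives an orthogonal basis $f_1,\dots,f_m$ of $\mathbb R^m$, with $\|f_l\|_2^2=\sqrt m$.

*Choice of $A$.* Write $\Pi_Vh_i=\gamma_i(u_i,Uu_i)/\sqrt2$ with $\|u_i\|_2=1$ and $\gamma_i\ge0$. Since $\Gamma\succeq\Pi_V$, we have $\gamma_i\le\|h_i\|_\Gamma$.

Let $j$ be the least positive integer with $2^{j^2}>4Mm^{5/2}$. Apply Lemma 1 with $k=1$ to the $Mm^2$ translates of modulations of the $u_i$. A union bound gives a subspace $A$ for which

$$|\langle u_i,f_l\rangle|\le D:=2^{j/2}\qquad\text{for all }i,l.$$

*Choice of $\vartheta$.* Let $t$ be the largest power of two with $s':=2t\sqrt m\le s$. Then $1\le t\le\sqrt m$. Split the basis into $t$ groups of equal size. Independently in each group, choose a uniform element and a uniform sign. Let $X$ be the sum of these $t$ signed elements, and put $\vartheta=(X,UX)$.

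Orthogonality and the subadditivity of $|\cdot|^q$ give the first property. Each basis element is chosen with probability $t/m$, which gives the second.

Finally, $\langle u_i,X\rangle$ is a sum of independent centered terms bounded by $D$, with total variance $t/\sqrt m\le1$. By Bernstein's inequality,

$$\mathbb P\big(|\langle u_i,X\rangle|>3D\log16M\big)\le\frac1{8M}.$$

As $\langle h_i,\vartheta\rangle=\sqrt2\,\gamma_i\langle u_i,X\rangle$, the third property holds with $\Lambda=3\sqrt2\,D\log16M$. ∎

### 6.3. Proof of Theorem 2

Let $T_0=\sqrt{2\log40N}$ and $\delta=(\log2)/(T_0+1)$. For $0\le z\le T_0$, the normal density at $z$ is at most twice the density at $z+\delta$. Hence, for all $t\ge0$,

$$\mathbb P(|\zeta|>t-\delta)\le2\,\mathbb P(|\zeta|>t)+\frac1{20N}.$$

Let $F(\eta)$ be the sum of those $F_i$ for which $|\langle h_i,\eta\rangle|>(t_i-\delta)\|h_i\|_\Gamma$. By (2),

$$\mathbb E\dim F(\eta)\le\frac n5+\frac n{20}=\frac m2 .$$

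Take $\vartheta$ from Proposition 1, independent of $\eta$, and draw $\theta=\lambda\vartheta$ with $\lambda=\delta/\Lambda$. On the event in the third property, the signal moves each standardized statistic by at most $\delta$. Every leader then contributes to $F(\eta)$, so $\hat\theta\in F(\eta)$ and

$$\|\hat\theta-\theta\|_2^2\ge\lambda^2\big(s'-\|\Pi_{F(\eta)}\vartheta\|_2^2\big).$$

Since $F(\eta)$ is independent of $\vartheta$, the second property gives

$$\mathbb E\|\Pi_{F(\eta)}\vartheta\|_2^2\le\frac{s'}m\,\mathbb E\dim F(\eta)\le\frac{s'}2 .$$

Therefore $\mathbb E\|\hat\theta-\theta\|_2^2\ge(\frac78-\frac12)\lambda^2s'$. The maximal risk is at least this average divided by $n$, and $\lambda\ge e^{-C\sqrt{\log(nN)}}$. ∎

### 6.4. Proof of Theorem 3

We first remove the auxiliary variables. The argument keeps only the linear part of a lifting, as in the theory of $K$-convexity (Pisier, 1989). It treats slack functions as densities, as in Chan et al. (2016).

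**Proposition 2.** *Let $S=-S\subset\mathbb R^n$ have a description of size $(N,w)$ and standard Gaussian measure at least $1/2$. There are at most $Nw$ unit vectors $u_j$ such that*

$$\Big\{x:\max_j|\langle u_j,x\rangle|\le\delta\Big\}\subset S,\qquad 
\delta=\frac1{24\sqrt{2w\log(2N(w+1))}} .$$

*Proof.* Put $\kappa=1/(2N(w+1))$ and $t=\sqrt{2\log(1/\kappa)}\ge1$.

*Step 1: a finite sample space.* Let $g_0$ be a standard Gaussian vector conditioned on $S$. For a unit vector $u$, the density of $\langle u,g_0\rangle$ is at most twice the normal density. Hence

$$\mathbb E\langle u,g_0\rangle^2\ge\frac\pi{24}>\frac1{12},\qquad \mathbb E(\langle u,g_0\rangle-t)_+\le e^{-t^2/2}=\kappa .$$

Replace $g_0$ by its conditional mean given a sufficiently fine finite partition, and multiply by an independent sign. The resulting vector $g$ is symmetric and takes finitely many values, all in the convex set $S$. By $L^2$ approximation and Jensen's inequality,

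$$\Sigma:=\mathbb Egg^\top\succeq\tfrac1{12}I,\qquad\mathbb E(\langle u,g\rangle-t)_+\le\kappa\quad\text{for all unit }u.$$

Let $f$ take values in $[0,1]$, and put $\mu=\mathbb Ef(g)$. Since $f(g)\langle u,g\rangle\le tf(g)+(\langle u,g\rangle-t)_+$, we obtain

$$\|\Sigma^{-1}\mathbb E[f(g)g]\|_2\le12\,t\,(\mu+\kappa). \tag{7}$$

*Step 2: a central feasible point.* For each value of $g$, choose a feasible $y(g)\in\mathcal Y$ with $\pi(y(g))=g$. Let $D_i\subset C_i$ be the convex hull of the points $\Phi_i(y(g))$, and let $c_i$ be its centroid. The classical inclusion $-(D_i-c_i)\subset w(D_i-c_i)$ shows that

$$\max_{D_i}\varphi\le(w+1)\,\varphi(c_i)$$

for every affine function $\varphi$ that is nonnegative on $D_i$.

Choose a convex combination $y_i$ of the points $y(g)$ with $\Phi_i(y_i)=c_i$. Let $y_i'$ be the same combination of the points $y(-g)$, and put $y_0=\frac1{2N}\sum_i(y_i+y_i')$. Then $\pi(y_0)=0$, and for every $i$ and every such $\varphi$,

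$$\varphi(\Phi_i(y_0))\ge\kappa\max_{D_i}\varphi. \tag{8}$$

*Step 3: extrapolation.* Let $W_i$ be the span of the $w$ vectors $\Sigma^{-1}\mathbb E[\Phi_i(y(g))_l\,g]$, $l\le w$. Let the $u_j$ consist of an orthonormal basis of each $W_i$. Suppose that $\max_j|\langle u_j,x\rangle|\le\delta$, so that $\|\Pi_{W_i}x\|_2\le1/(24t)$ for every $i$. Define

$$y^*=\tfrac12y_0+\tfrac12\,\mathbb E\big[(1+2\langle\Sigma^{-1}x,g\rangle)\,y(g)\big].$$

This is an affine combination of the points $y(g)$, and $\pi(y^*)=x$. It remains to show that $\Phi_i(y^*)\in D_i$. Equivalently, we need $\varphi(\Phi_i(y^*))\ge0$ for each affine $\varphi$ that is nonnegative on $D_i$.

If $\varphi$ vanishes on $D_i$, then $\varphi(\Phi_i(y^*))=0$. Otherwise normalize so that $\max_{D_i}\varphi=1$, and put $f(g)=\varphi(\Phi_i(y(g)))$. Since $\mathbb Eg=0$, the vector $\Sigma^{-1}\mathbb E[f(g)g]$ lies in $W_i$. By (7) and (8),

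$$2\varphi(\Phi_i(y^*))\ge\kappa+\mu+2\langle x,\Sigma^{-1}\mathbb E[f(g)g]\rangle
\ge(\kappa+\mu)\big(1-24t\|\Pi_{W_i}x\|_2\big)\ge0 .$$

So $y^*$ is feasible and $x\in S$. ∎

To prove Theorem 3, apply Proposition 2 to $S=\Gamma^{-1/2}K$. Then apply Proposition 1 to the vectors $h_j=\Gamma^{-1/2}u_j$, which have $\|h_j\|_\Gamma=1$. Some realization of $\vartheta$ satisfies $(\delta/\Lambda)\vartheta\in K$.

Take $\theta=\varepsilon(\delta/\Lambda)\vartheta\in\Theta$. When $\eta\in K$, convexity gives $Z\in(1+\varepsilon)K$, and so $\hat\theta=0$. Hence

$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{\varepsilon^2\delta^2s'}{2\Lambda^2},$$

which gives the stated bound. ∎

### 6.5. Proof of Theorem 4

The computation is related to the low-degree method (Kunisky et al., 2019). We use Gaussian hypercontractivity: a polynomial $f$ of degree at most $d$ in a Gaussian vector satisfies $\|f\|_{L^\rho}\le(\rho-1)^{d/2}\|f\|_{L^2}$ for $\rho\ge2$ (Janson, 1997). In particular, $\mathbb Ef_i(\eta)^4\le9^d$.

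Expanding $f_i^2$ in Hermite polynomials of $\Gamma^{-1/2}\eta$ gives symmetric tensors $B_{ik}$ such that, for all $\theta$,

$$\mathbb Ef_i(\theta+\eta)^2=1+\sum_{k=1}^{2d}\big\langle B_{ik},(\Gamma^{-1/2}\theta)^{\otimes k}\big\rangle,\qquad
\sum_kk!\,\|B_{ik}\|_2^2\le9^d .$$

Let $j$ be the least positive integer with $2^{j^2}>8dNm^d$. Put $\lambda=3^{-d}2^{-j/2}/4$ and $\theta=\lambda(\mathbf 1_A,U\mathbf 1_A)\in\Theta$, where $A$ is an $L$-dimensional subspace to be chosen.

The linear map $f\mapsto\Gamma^{-1/2}(f,Uf)$ has norm at most $\sqrt2$. Pull back the $2dN$ tensors by this map, and apply Lemma 1 with a union bound. This gives a subspace $A$ such that, for all $i$,

$$\mathbb Ef_i(\theta+\eta)^2\le1+3^d\sum_{k\ge1}\big(\sqrt2\,\lambda\,2^{j/2}\big)^k\le2 .$$

Now take $\rho=\log_24N$. Hypercontractivity and Markov's inequality give

$$\mathbb P\big(|f_i(Z)|>3\rho^{d/2}\big)\le2^{-\rho}=\frac1{4N}.$$

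So $\hat\theta=0$ with probability at least $3/4$, and the risk is at least $\frac32\lambda^2\sqrt m/n$. Both $j$ and $d$ are at most $C\sqrt{d\log n+\log N}$, the latter because $d\le\log n$. ∎

### 6.6. Proof of Theorem 5

For $f:\mathbb G\to\mathbb R$, let

$$\mathsf G(f)=\sum_{v,h_1,h_2,h_3\in\mathbb G}\ \prod_{\omega\in\{0,1\}^3}f(v+\omega_1h_1+\omega_2h_2+\omega_3h_3).$$

We use the following inverse theorem (Arunachalam et al., 2024; see also Bao et al., 2025, and Mehraban and Tahmasbi, 2025). It rests on the polynomial Freiman–Ruzsa theorem of Gowers et al. (2025).

**Inverse theorem.** *There are absolute constants $c_0>0$ and $C_0\ge1$ such that, whenever $\|f\|_2=1$, some stabilizer state $\phi$ satisfies $|\langle\phi,f\rangle|^2\ge c_0\,\mathsf G(f)^{C_0}$.*

We only need to know that the stabilizer states are unit vectors of $\mathbb C^{\mathbb G}$, and that up to phase there are $m\prod_{k=1}^{2L}(2^k+1)\le e^{C\log^2n}$ of them.

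**Lemma 2.** *If $\|f\|_2=1$, then $\mathsf G(f)\ge4\delta^4$, where $\delta=m/(4\|f\|_1^2\|Uf\|_1^2)$.*

*Proof.* Put $Q(h,h')=\sum_vf(v)f(v+h)f(v+h')f(v+h+h')$. Then $\mathsf G(f)=\sum_{h,h'}Q(h,h')^2$. By the Parseval and Hölder inequalities,

$$\sum_{h,h'}Q(h,h')=m\|Uf\|_4^4\ge\frac m{\|Uf\|_1^2}=4\delta\|f\|_1^2 .$$

Let $g(h)=\sum_v|f(v)f(v+h)|$ and $D=\{h:g(h)>\delta\}$. Since $\sum_hg(h)=\|f\|_1^2$, we have $|D|\le\|f\|_1^2/\delta$.

The function $Q$ is symmetric and $\sum_{h'}|Q(h,h')|\le g(h)^2$. The pairs outside $D\times D$ therefore contribute at most $2\delta\|f\|_1^2$ in absolute value. By the Cauchy–Schwarz inequality on $D\times D$,

$$\mathsf G(f)\ge\frac{(2\delta\|f\|_1^2)^2}{|D|^2}\ge4\delta^4 .\qquad∎$$

Fix a phase for each stabilizer state, and let $\mathcal N$ consist of the normalized nonzero real and imaginary parts of these states. Then $\log N\le C\log^2n$.

Let $x=(a,b)$ be the error $\hat\theta-\theta$, and put $\nu=\max(1,\|x\|_{\mathcal H})$. By (4), $\|b\|_2\le\|a\|_2+\nu$, and $|\langle\phi,a\rangle|\le\nu$ for every stabilizer state $\phi$.

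If $\|a\|_2\le\nu$, then $\|x\|_2\le3\nu$. Otherwise $\|x\|_2\le3\|a\|_2$. In that case put $M=\max(\|a\|_2,\sqrt s)$. From (4) and (5),

$$\|x\|_1\le2\sqrt s\max(\|x\|_2,\sqrt s)\le6\sqrt s\,M,\qquad
\|Ua\|_1\le\|b\|_1+\sqrt m\,\nu\le7\nu\sqrt s\,M .$$

Since $s^2=8m$, Lemma 2 applies to $f=a/\|a\|_2$ with $\delta\ge c\,\nu^{-2}(\|a\|_2/M)^4$. The inverse theorem then gives

$$\|a\|_2^2\,\big(\|a\|_2/M\big)^{16C_0}\le C\nu^{2+8C_0}.$$

Considering the two possible values of $M$, we obtain in all cases

$$\|x\|_2^2\le C\,s^{1-1/(1+8C_0)}\,\nu^{2+8C_0}.$$

By (3), $\mathbb E\nu^{2+8C_0}\le C(\log n)^{2+8C_0}$. Dividing by $n$ proves the theorem, for instance with $c=1/(4+32C_0)$. ∎
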